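\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\HH{\mathcal{H}}
\def\NN{\mathcal{N}}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{A Short Proof of the Gaussian Equilibrium\\ for Entropy-Regularized Mean Field Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Entropy regularization is a standard way to model exploration in games with many learning agents. Guo, Xu and Zariphopoulou found an explicit Gaussian equilibrium for a linear-quadratic mean field game regularized by Shannon entropy and cross-entropy. This paper proves their result in about a page, with no Hamilton--Jacobi--Bellman, Fokker--Planck or Riccati equation and no fixed-point step. The proof bounds the expected running reward of any policy by an exact time derivative, and integrates. We also correct two coefficients in the original statement, and show that a moment bound used in the original proof must be included in the definition of admissibility.
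\end{abstract}

\section{Introduction}
An agent in reinforcement learning has to try actions whose consequences she does not yet know. One way to build this into a control problem is to let her choose a distribution of actions and to reward her for its entropy. Wang, Zariphopoulou and Zhou \cite{WZZ} developed this formulation in continuous time, and showed that the optimal distribution is Gaussian in the linear-quadratic (LQ) case.

\paragraph{Entropy regularization in mean field games.}
In a mean field game (MFG) \cite{HMC,LL}, the agent also faces a continuum of other agents. Guo, Xu and Zariphopoulou \cite{GXZ} studied an LQ game in which she is rewarded both for the Shannon entropy of her policy and for its cross-entropy against the policies of the population. They call this combination the {\it enhanced entropy}. Their main result is an explicit Nash equilibrium (NE), whose policy is Gaussian with a time-dependent variance. It is stated first for Shannon entropy alone and then for the enhanced entropy \cite[Theorems 2 and 4]{GXZ}.

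\paragraph{Existing proofs.}
The proof in \cite{GXZ} starts from the Hamilton--Jacobi--Bellman (HJB) equation. It makes one ansatz for the value function and another for the population policy, and arrives at a Riccati equation. It then finds the population mean from the Fokker--Planck equation, solves fixed-point equations for the population policy, and computes the state variance. A verification argument completes the proof; it is written out for Shannon entropy only.

We know of no other proof for the enhanced entropy. For related games with Shannon entropy, Firoozi and Jaimungal \cite{FJ} use G\^ateaux derivatives and consistency equations, in a multivariate model with uncontrolled noise. The closest argument to ours is that of Liu \cite[Section 3]{Liu}, whose model has heterogeneous agents, controlled noise and a positive control cost. Liu solves an HJB equation through a Riccati equation, expresses the loss of any policy as a relative entropy, and then finds a fixed point for the mean. All these proofs first compute the best response to a family of populations, and afterwards impose consistency.

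\paragraph{Our work.}
We dispense with the best-response map. Instead we follow one deterministic function, the mean square distance $v_s$ between the agent and the population mean.
\begin{itemize}
\item We prove both theorems of \cite{GXZ} at once, for all the parameters and initial laws allowed there (Theorems \ref{thm:SE} and \ref{thm:EE}). Gibbs' inequality and a one-line identity bound the two entropy rewards together by an affine expression in $v_s$ and $\dot v_s$. The resulting bound on the payoff integrates exactly. Two coefficients printed in \cite{GXZ} need correction (Remark \ref{rem:misprints}).
\item We take policies to be square integrable, as in \cite{GRZ,Liu,WZZ}. This condition is not listed in \cite{GXZ}, but it is equivalent to a moment bound used in the proof there. We show that without it the theorem for Shannon entropy is false (Proposition \ref{prop:class}).
\end{itemize}

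\paragraph{Additional related works.}
Our tools are classical. The argument belongs to the family of direct, or square completion, methods for LQ problems; see \cite{BP,DT} for mean-field-type versions. Comparison with a Gaussian through Gibbs' inequality is the textbook proof that Gaussians maximize entropy \cite[Section 8.6]{CT}. That control-dependent noise acts as a control cost is a theme of \cite{CLZ}. Second moments serve as the state variable in \cite{GRZ}, for a single agent restricted to linear Gaussian policies. What we add is the identity \eqref{eq:key}, which makes the second moment sufficient for arbitrary deviations in the game, cross-entropy included. It relies on the structure of this game, and does not replace the arguments of \cite{FJ,Liu} in their settings.

\paragraph{Organization.}
Section \ref{sec:setup} defines the game. Section \ref{sec:main} states, discusses and proves the two theorems. Section \ref{sec:class}, which is not used in the proof, examines the class of admissible policies.

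\section{Mathematical Formulation}\label{sec:setup}
Fix times $0\le t<T$ and constants $A,B,D,Q,\bar Q,\lambda_{SE}>0$ and $\lambda_{CE}\ge0$. Let $W$ be a Brownian motion on a filtered probability space with the usual conditions. The initial state $\xi$ is $\mathcal F_t$-measurable, independent of $W$ and square integrable. Put $m^*:=\E[\xi]$, and write $\NN(\cdot\,|\,a,\sigma^2)$ for the Gaussian density with mean $a$ and variance $\sigma^2$.

\paragraph{Controlled state process.}
At time $s\in[t,T]$ the population has state distribution $\mu_s$, with mean $m_s$, and its members in state $x$ draw actions from a density $\alpha_s(\cdot\,;x)$ on $\R$. The representative agent chooses a density $\pi_s$. Writing $\langle f\rangle_s:=\int_\R f(u)\pi_s(u)\,du$ for averages over her action $u$, her state follows
\begin{equation}\label{eq:state}
dX^\pi_s=\big(A(m_s-X^\pi_s)+B\langle u\rangle_s\big)\,ds+D\sqrt{\langle u^2\rangle_s}\,dW_s,\qquad X^\pi_t=\xi.
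\end{equation}

\paragraph{Game payoff.}
She maximizes
\begin{align*}
J(t,\pi\,|\,\mu,\alpha):=\E\bigg[&\int_t^T\Big(-\frac Q2(X^\pi_s-m_s)^2+\lambda_{SE}\HH_{SE}(\pi_s)+\lambda_{CE}\HH_{CE}(\pi_s,\alpha_s,\mu_s)\Big)ds\\
&-\frac{\bar Q}2(X^\pi_T-m_T)^2\bigg],
\end{align*}
where the Shannon entropy and the cross-entropy are
\[
\HH_{SE}(\pi_s):=-\langle\ln\pi_s\rangle_s,\qquad
\HH_{CE}(\pi_s,\alpha_s,\mu_s):=-\Big\langle\int_\R\ln\alpha_s(u;x)\,\mu_s(dx)\Big\rangle_s.
\]
This game is called {\bf (MFG-EE)}, and its special case $\lambda_{CE}=0$ is called {\bf (MFG-SE)}.

\paragraph{Admissible policies.}
We require of a policy $\pi$ that
\begin{enumerate}
\item[(i)] it is a progressively measurable process of densities, given by a measurable feedback of $(s,X^\pi_s)$;
\item[(ii)] equation \eqref{eq:state} has a unique strong solution;
\item[(iii)] the payoff is finite;
\item[(iv)] $\E\int_t^T\langle u^2\rangle_s\,ds<\infty$.
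\end{enumerate}
Conditions (i)--(iii) are those listed in \cite{GXZ}. Condition (iv) is the one used there implicitly; see Section \ref{sec:class}.

\begin{definition}[NE for MFG]
An admissible policy $\pi^*$ and flows $(\mu^*,\alpha^*)$ form an NE if
\begin{enumerate}
\item[{\bf A.}] $J(t,\pi\,|\,\mu^*,\alpha^*)\le J(t,\pi^*\,|\,\mu^*,\alpha^*)$ for every admissible $\pi$;
\item[{\bf B.}] for all $s$ and $x$, $\alpha^*_s(\cdot\,;x)=\pi^*_s(\cdot\,;x)$ and $\mu^*_s$ is the law of $X^*_s:=X^{\pi^*}_s$.
\end{enumerate}
The number $J(t,\pi^*\,|\,\mu^*,\alpha^*)$ is the game value of this NE.
\end{definition}

\paragraph{Two standard facts.}
Besides It\^o's formula and Doob's inequality, the proof uses two facts. First, an SDE with Lipschitz coefficients of linear growth and a square-integrable initial state has a unique strong solution, whose second moment is bounded on $[t,T]$ \cite[Theorems 5.2.5 and 5.2.9]{KS}. Second, if $p$ and $q>0$ are densities with $\int p\,|\ln q|<\infty$, then
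\begin{equation}\label{eq:gibbs}
-\int p\ln p\le-\int p\ln q,\qquad\text{with equality if and only if $p=q$ a.e.}
\end{equation}
This is Gibbs' inequality. It follows by integrating $p\ln(q/p)\le q-p$.

\section{Equilibria with Shannon Entropy and Enhanced Entropy}\label{sec:main}
Throughout, let
\begin{equation}\label{eq:constants}
\lambda:=\lambda_{SE}+\lambda_{CE},\qquad k:=\frac{\lambda}{\lambda_{SE}}\frac B{D^2},\qquad \beta:=2A+Bk,
\end{equation}
and
\begin{equation}\label{eq:eta}
\eta_s:=\bar Q\,e^{-\beta(T-s)}+\frac Q\beta\big(1-e^{-\beta(T-s)}\big)>0,\qquad s\in[t,T].
\end{equation}

\subsection{Game with Shannon Entropy}
When $\lambda_{CE}=0$, we have $k=B/D^2$ and $\beta=2A+B^2/D^2$.

\begin{theorem}[{\bf MFG-SE}]\label{thm:SE}
The game {\bf (MFG-SE)} has an NE with policy
\[
\pi^*_s(u;x)=\NN\Big(u\,\Big|\,\frac{B(m^*-x)}{D^2},\frac{\lambda_{SE}}{D^2\eta_s}\Big)
\]
and game value $\E[\widetilde V_{SE}(t,\xi)]$, where
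\[
\widetilde V_{SE}(t,x):=-\frac{\eta_t}2(x-m^*)^2+\frac{\lambda_{SE}}2\int_t^T\ln\frac{2\pi\lambda_{SE}}{D^2\eta_s}\,ds.
\]
The equilibrium state has constant mean $m^*$ and is the unique solution of
\[
dX^*_s=\Big(A+\frac{B^2}{D^2}\Big)(m^*-X^*_s)\,ds+\sqrt{\frac{B^2}{D^2}(X^*_s-m^*)^2+\frac{\lambda_{SE}}{\eta_s}}\,dW_s,\qquad X^*_t=\xi.
\]
\end{theorem}

\subsection{Game with Enhanced Entropy}
With cross-entropy, the value also involves the variance of the population over time.

\begin{theorem}[{\bf MFG-EE}]\label{thm:EE}
Let $K:=-(A+Bk)$, $M:=D^2k^2$, and
\begin{align}
\kappa_s&:=e^{(2K+M)(s-t)}\Var[\xi]+\int_t^se^{(2K+M)(s-z)}\frac{\lambda}{\eta_z}\,dz,\label{eq:kappa}\\
\gamma_t&:=\int_t^T\Big(\frac\lambda2\ln\frac{2\pi\lambda}{D^2\eta_s}+\frac{B^2}{2D^2}\frac{\lambda_{CE}\,\lambda}{\lambda_{SE}^2}\,\eta_s\kappa_s\Big)ds.\label{eq:gamma}
\end{align}
The game {\bf (MFG-EE)} has an NE $(\pi^*,\mu^*,\alpha^*)$ with policy
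\begin{equation}\label{eq:policy}
\pi^*_s(u;x)=\NN\big(u\,\big|\,k(m^*-x),L_s\big),\qquad L_s:=\frac{\lambda}{D^2\eta_s},
\end{equation}
and game value $\E[\widetilde V_{EE}(t,\xi)]$, where
\[
\widetilde V_{EE}(t,x):=-\frac{\eta_t}2(x-m^*)^2+\gamma_t
\]
is the optimal payoff against $(\mu^*,\alpha^*)$ of an agent who starts at $x$. The equilibrium state is the unique solution of
\begin{equation}\label{eq:sde}
dX^*_s=(A+Bk)(m^*-X^*_s)\,ds+D\sqrt{k^2(X^*_s-m^*)^2+L_s}\,dW_s,\qquad X^*_t=\xi,
\end{equation}
and satisfies $\E[X^*_s]=m^*$ and $\Var[X^*_s]=\kappa_s$ for $s\in[t,T]$.
\end{theorem}

\begin{remark}\label{rem:misprints}
Two coefficients differ from those printed in \cite[Theorem 4]{GXZ}. There, the factor $\lambda/\lambda_{SE}$ in $K$ also multiplies $A$, and the square root in \eqref{eq:sde} contains $(A+Bk)^2$ in place of $k^2$. Both corrections are forced by substituting \eqref{eq:policy} into \eqref{eq:state}. Indeed, our $K$ matches the drift stated in that theorem, and our volatility is the one used in its proof.
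\end{remark}

\subsection{Discussion}
The proof below also explains where the formulas come from.
\begin{itemize}
\item {\it The slope $k$.} Let $y$ be the agent's displacement from $m^*$. Her action enters the growth rate of $y^2$ through $D^2u^2+2Buy$. Against a Gaussian population policy with mean $-ky$, it enters the Gibbs bound on her entropy rewards through $\lambda u^2+2\lambda_{SE}kuy$. These expressions are proportional for exactly one $k$, the one in \eqref{eq:constants}. This linear condition replaces the fixed-point equations.
\item {\it The variance $L_s$.} With this slope, the bound depends on her policy only through $v_s=\E[(X^\pi_s-m^*)^2]$, by the term $\frac12\eta_s(\dot v_s+\beta v_s)$ with $\eta_s=\lambda/(D^2L_s)$. After subtracting the running cost $\frac12Qv_s$, this is an exact derivative when $\dot\eta_s=\beta\eta_s-Q$. Thus $\eta$ is an integrating factor, and no Riccati equation arises.
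\end{itemize}

\subsection{Proof of the Main Results}
Theorem \ref{thm:SE} is the case $\lambda_{CE}=0$ of Theorem \ref{thm:EE}.

\begin{proof}[Proof of Theorem \ref{thm:EE}]
Take $m_s\equiv m^*$ in \eqref{eq:state}, and write $Y_s:=X^\pi_s-m^*$ and $v_s:=\E[Y_s^2]$.

\medskip\noindent{\bf Step 1 (the second moment).}
Under (iv), the process $e^{As}Y_s$ has square-integrable drift and volatility, so $\E[\sup_sY_s^2]<\infty$ by Doob's inequality. In It\^o's formula for $Y_s^2$, the stochastic integral is then dominated by an integrable variable, because all the other terms are. Hence it has mean zero, and $v$ is absolutely continuous with
\begin{equation}\label{eq:moment}
\dot v_s=-2Av_s+\E\big\langle D^2u^2+2BuY_s\big\rangle_s.
\end{equation}

\noindent{\bf Step 2 (the population).}
Under $\pi^*$ we have $\langle u\rangle_s=-kY_s$ and $\langle u^2\rangle_s=k^2Y_s^2+L_s$, so \eqref{eq:state} becomes \eqref{eq:sde}. Since $L$ is positive and bounded, the coefficients are Lipschitz in the state and of linear growth. So there is a unique strong solution $X^*$, and (iv) holds. Taking expectations gives $\frac d{ds}\E[Y_s]=K\,\E[Y_s]$ with $\E[Y_t]=0$, whence $\E[X^*_s]=m^*$. Equation \eqref{eq:moment} now reads $\dot v_s=(2K+M)v_s+\lambda/\eta_s$, whence $\Var[X^*_s]=\kappa_s$. Let $\mu^*_s$ be the law of $X^*_s$ and let $\alpha^*:=\pi^*$. As $\mu^*_s$ does have mean $m^*$, condition {\bf B} holds.

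\medskip\noindent{\bf Step 3 (the single agent).}
Let $\pi$ satisfy (i), (ii) and (iv). We use the function
\[
-\ln\pi^*_s(u;x)=\frac12\ln(2\pi L_s)+\frac{(u+k(x-m^*))^2}{2L_s}
\]
twice. Applying \eqref{eq:gibbs} at $x=X^\pi_s$, and averaging over $x\sim\mu^*_s$, give respectively
\begin{align}
\HH_{SE}(\pi_s)&\le\frac12\ln(2\pi L_s)+\frac{\langle(u+kY_s)^2\rangle_s}{2L_s},\label{eq:SE}\\
\HH_{CE}(\pi_s,\alpha^*_s,\mu^*_s)&=\frac12\ln(2\pi L_s)+\frac{\langle u^2\rangle_s+k^2\kappa_s}{2L_s}.\label{eq:CE}
\end{align}
Add these with weights $\lambda_{SE}$ and $\lambda_{CE}$. The terms that do not depend on $\pi$ sum to
\[
g_s:=\frac\lambda2\ln(2\pi L_s)+\frac{\lambda_{CE}k^2\kappa_s}{2L_s},
\]
which is the integrand in \eqref{eq:gamma}. For the others, the relations $\lambda/L_s=D^2\eta_s$ and $\lambda_{SE}k/L_s=B\eta_s$ give
\begin{equation}\label{eq:key}
\frac{\lambda_{SE}(u+ky)^2+\lambda_{CE}u^2}{2L_s}=\frac{\eta_s}2\big(D^2u^2+2Buy+Bky^2\big).
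\end{equation}
By \eqref{eq:moment}, at $y=Y_s$ the right side has expected average $\frac12\eta_s(\dot v_s+\beta v_s)$. Since $\dot\eta_s=\beta\eta_s-Q$ and $\eta_T=\bar Q$ by \eqref{eq:eta}, we obtain
\begin{align*}
J(t,\pi\,|\,\mu^*,\alpha^*)&\le\int_t^T\Big(g_s+\frac{\eta_s}2(\dot v_s+\beta v_s)-\frac Q2v_s\Big)ds-\frac{\bar Q}2v_T\\
&=\gamma_t+\frac12\int_t^T\frac d{ds}(\eta_sv_s)\,ds-\frac{\eta_T}2v_T
=\gamma_t-\frac{\eta_t}2v_t=\E\big[\widetilde V_{EE}(t,X^\pi_t)\big].
\end{align*}
The only inequality used is \eqref{eq:SE}, and it is an equality for $\pi=\pi^*$. So $\pi^*$ has a finite payoff, condition {\bf A} holds, and the game value is as stated. Steps 1 and 3 do not use the agent's own initial law, so they also show that her optimal payoff from $X^\pi_t=x$ is $\widetilde V_{EE}(t,x)$.
\end{proof}

\section{The Class of Admissible Policies}\label{sec:class}
The verification argument in \cite{GXZ} asserts and uses that $\E[\sup_s|X^\pi_s|^2]<\infty$ for every competing policy. We show that (iv) selects exactly the policies with this property, and that (i)--(iii) alone are not enough.

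\begin{proposition}\label{prop:class}
Fix the flows $(\mu^*,\alpha^*)$ of Theorem \ref{thm:EE}.
\begin{enumerate}
\item[(a)] For a policy satisfying (i) and (ii), condition (iv) is equivalent to $\E[\sup_s|X^\pi_s|^2]<\infty$. It is also equivalent to $\E\int_t^T\HH_{CE}(\pi_s,\alpha^*_s,\mu^*_s)\,ds<\infty$.
\item[(b)] If $\lambda_{CE}=0$, the payoff is unbounded above over the policies satisfying (i)--(iii).
\end{enumerate}
\end{proposition}

In particular, when $\lambda_{CE}>0$, condition (iv) is automatic if each term of the payoff is required to have a finite expectation.

\begin{proof}
(a) Step 1 shows that (iv) implies the moment bound. Conversely, apply It\^o's formula to $Y_s^2$ up to localizing times $\tau_j\uparrow T$. Since $D^2u^2+2Buy\ge\frac12D^2u^2-2B^2y^2/D^2$,
\[
\frac{D^2}2\,\E\int_t^{\tau_j}\langle u^2\rangle_s\,ds\le\Big(1+2\Big(A+\frac{B^2}{D^2}\Big)(T-t)\Big)\E\big[\sup_sY_s^2\big],
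\]
and (iv) follows by monotone convergence. The second equivalence follows from \eqref{eq:CE}, which holds for every density if the value $+\infty$ is allowed.

\medskip
(b) Let $h:=T-t$ and $n\ge1$, and consider
\[
dZ_s=-AZ_s\,ds+n(1+Z_s^2)\,dW_s,\qquad Z_t=\xi-m^*.
\]
The coefficients are locally Lipschitz, so there is a unique strong solution up to explosion. The generator maps $f(y):=\ln(1+y^2)$ to $n^2(1-y^2)-2Ay^2/(1+y^2)$. Let $\tau_j$ be the first time that $|Z_s|\ge j$, capped at $T$. Since $0\le f(y)\le y^2$, It\^o's formula gives
\[
\E[f(Z_{\tau_j})]+n^2\,\E\int_t^{\tau_j}Z_s^2\,ds\le\Var[\xi]+n^2h.
\]
Letting $j\to\infty$ shows that $Z$ does not explode and that $\E\int_t^TZ_s^2\,ds\le C:=\Var[\xi]+h$. Hence there is a deterministic time $r\in[t+h/2,T]$ with $\E[Z_r^2]\le2C/h$.

Let $\pi_s(\cdot\,;x)$ be the centered Gaussian density with standard deviation $n(1+(x-m^*)^2)/D$ for $s<r$, and $1/D$ for $s\ge r$. Then $Y=Z$ on $[t,r]$. On $[r,T]$ we have $dY_s=-AY_s\,ds+dW_s$, so $\E[Y_s^2]\le2C/h+h$ there. Thus (i) and (ii) hold, and the expected running and terminal costs are bounded uniformly in $n$. Finally,
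\[
\HH_{SE}(\pi_s)=\frac12\ln\frac{2\pi e}{D^2}+\mathbf 1_{\{s<r\}}\big(\ln n+f(Y_s)\big)
\]
is integrable. So (iii) holds, and the payoff is at least $\frac12\lambda_{SE}h\ln n-C'$, with $C'$ independent of $n$.
\end{proof}

\end{document}
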